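\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\nmix}{n_{\rm mix}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Mixing Rates of Stereographic MCMC\\ for Heavy-Tailed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

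\begin{document}
\maketitle

\begin{abstract}
The Stereographic and Sub-Cauchy Projection Samplers (SPS and SCPS) sample heavy-tailed distributions on $\R^d$ by running a Metropolis chain on a sphere. For $\kappa$-concave targets, Milinanni, Farghly and Yang recently proved a mixing-time bound of $\cO(d^2\log d)$ when $|\kappa|=\cO(1/d)$. For fixed $\kappa$ their exponent exceeds three and diverges as $\kappa\downarrow-1$. Under the same assumptions we obtain $\cO(d\log d)$ and $\cO(d^3)$, and we show that both exponents are optimal. We then prove that SCPS mixes from a warm start in $\cO(d)$ steps on well-scaled targets of any tail index $\nu=-1/\kappa\ge1$, provided that the projection scale is $R\asymp\sqrt{\min\{\nu,d\}}$. This rate is also optimal, needs no symmetry, and covers all the Bayesian examples of the earlier work. For Student's $t$ targets with fixed $\nu$, the scale $R\asymp\sqrt d$ gives order exactly $d^2$. This proves the bound conjectured by Milinanni, Farghly and Yang, and disproves the conjectured optimality of that scale.
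\end{abstract}

\section*{AI use disclosure}
This manuscript, including its proofs, was written by an AI system and has not been refereed.

\tableofcontents

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods with local Euclidean proposals explore polynomial tails slowly. Projection samplers address this by moving the problem to a sphere. The Stereographic Projection Sampler (SPS) of \cite{YLR} projects from the north pole. The Sub-Cauchy Projection Sampler (SCPS) of \cite{GLRY} projects from an observer inside the sphere, at latitude $l_o\in[1,2)$; we treat SPS as the case $l_o=2$. Both algorithms have a projection scale $R>0$ and a step size $h>0$.

We study how their cost grows with the dimension $d$. For a target $\bar\pi$ and an initial law $\bar\pi_0$, let $\nmix(\varepsilon,\bar\pi_0)$ be the first time at which the law of the chain is within $\varepsilon\in(0,1)$ of $\bar\pi$ in total variation. The start is \emph{$M$-warm} if $\bar\pi_0\le M\bar\pi$. Our targets are $\kappa$-concave. For $\kappa=-1/\nu<0$, this means that the density is proportional to $V^{-(d+\nu)}$ with $V$ convex \cite{Bor75}.

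The closest earlier work is that of Milinanni, Farghly and Yang \cite{MFY}, who proved polynomial mixing-time bounds in this setting. When $-c_1/d\le\kappa\le0$, their Theorem~2.1 gives $\cO(d^2\log d)$. For fixed $\nu>1$, their Theorem~2.4 gives $\cO(d^{3\nu/(\nu-1)+\delta})$ for SCPS and every $\delta>0$, with $R\gg\sqrt d$. Radial symmetry and a curvature condition reduce these bounds to $\cO(d\log d)$ and $\cO(d^{2\nu/(\nu-1)+\delta})$ (their Theorems~2.2 and~2.5). In their Section~6, they conjecture that SCPS attains $\cO(d^2)$ on Student's $t$ targets with fixed $\nu>2$, and that $R\asymp\sqrt d$ is the best scale.

The practical importance of the projection parameters is known. Grazzi et al.\ \cite{GLRY} tune them variationally, and observe that $R=l_o=1$ maps the standard Cauchy law to a uniform law. Adaptive tuning is the subject of \cite{Adapt}. We therefore claim no priority for the idea of taking $R$ small; our contribution is the mixing-time analysis. Among other algorithms, Random Walk Metropolis has relaxation time of order $d$ on well-conditioned log-concave targets \cite{ALPW}. The sampler of \cite{BM} has a bound of order $d^3$ on Student's $t$ targets, and \cite{GPSS} proves a dimension-free spectral gap for a polar slice sampler on a class containing some polynomially tailed targets.

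\paragraph{Main contributions.}
\begin{enumerate}
\item Under the assumptions of the two main theorems of \cite{MFY}, both samplers mix in $\cO(d\log d)$ and $\cO(d^3)$ steps, respectively (Theorems~\ref{thm:moderate} and~\ref{thm:heavy}). The second exponent does not depend on the tails, and the Cauchy endpoint $\kappa=-1$ is included.
\item We bound the mixing time of SCPS in terms of three scalar summaries of the target, with no assumption on second derivatives (Theorem~\ref{thm:general}). For well-scaled targets the bound is $\cO(d)$ at $R\asymp\sqrt\nu$ (Corollary~\ref{cor:linear}). In these two results, the step-size prefactor depends on $M/\varepsilon$.
\item We prove matching lower bounds that hold for every step size (Theorem~\ref{thm:lower}). In particular, on the standard Student's $t$ target with fixed $\nu$, SPS needs $\Omega(d^2)$ steps for all $R$ and $h$, whereas SCPS can be tuned to need $\cO(d)$.
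\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c||c|c|c|}
\hline
Setting in \cite{MFY} & Bound in \cite{MFY} & Our $R$ & Upper bound & Lower bound\\ \hline
Theorem 2.1 & $d^2\log d$ & $\sqrt d$ & $d\log d$ & $d$\\
Theorem 2.4 & $d^{3\nu/(\nu-1)+\delta}$ & $\sqrt d$ & $d^3$ & $d^3$\\
Theorem 2.5 & $d^{2\nu/(\nu-1)+\delta}$ & $1$ & $d^2$ & \\
Bayesian examples & $d^{3\nu/(\nu-1)+\delta}$ & $1$ & $d$ & $d$\\
Student's $t$, $R\asymp\sqrt d$ & $d^2$ (conjectured) & $\sqrt d$ & $d^2$ & $d^2$\\ \hline
\end{tabular}
\caption{Orders of magnitude at fixed accuracy. Row 1 allows polynomially warm starts. In the other rows, $\nu$ and $M$ are fixed. Each lower bound holds for some target in the corresponding class.}
\end{table}

\paragraph{Proof techniques.}
We write $X\sim\bar\pi$ as $Y/T$, where $(Y,T)$ is log-concave in $\R^{d+1}$. Passing to a cone in this way is classical in convex geometry; see \cite{Bob} for related constructions. The spherical target is then the radial projection, from the observer, of $Z=(Y,l_oRT)$. Thus $R$ only rescales one coordinate of a log-concave vector. Since $\Var T\le1/\nu$, the covariance of $Z$ stays bounded for a well-scaled target when $R\asymp\sqrt\nu$.

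Isoperimetry for $Z$ comes from the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BKL}, which builds on \cite{SZ}; see also \cite{BK}. These works are preprints. Using the published bound of \cite{Kla} instead would cost only logarithmic factors in the table.

As in \cite{MFY}, we bound the $s$-conductance \cite{LS} of the two-step kernel. Their argument needs the region where coupling fails to have probability that vanishes polynomially in $d$, which forces $R\gg\sqrt d$. We absorb this region into a log-concave minorant of the law of $Z$, so that a small constant probability suffices. Such minorants go back to the analysis of the Euclidean ball walk \cite{KLS,LV}. One of our lower bounds uses the energy inequality of Caracciolo, Pelissetto and Sokal \cite{CPS}. The other two use the rotational symmetry of the proposal.

\paragraph{Outline.}
Section~\ref{sec:main} states the results. Section~\ref{sec:samplers} describes the samplers, and Section~\ref{sec:kappa} presents the log-concave lift and the Bayesian examples. Section~\ref{sec:overview} gives the tools for the upper and lower bounds, and Section~\ref{sec:discussion} lists open questions. The remaining proofs are in the appendices.

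\paragraph{Notation.}
All targets have a positive continuous density on $\R^d$. We write $X\sim\bar\pi$ and $U=-\log\bar\pi$, and $r$ is the $2/3$-quantile of $|X|$. The symbol $\|\cdot\|$ is the operator norm, $F$ is the standard normal distribution function, and $\xi\sim\mathcal N(0,I_{d+1})$. The positive constants $c,C$ may change from line to line, and asymptotic statements refer to $d\to\infty$. Throughout,
\[
s=\frac{\varepsilon^2}{4M^2}.
\]

\section{Main Results}\label{sec:main}

\subsection{SPS and SCPS for moderately heavy-tailed targets}

The first theorem gains a factor $d$ over \cite[Theorem~2.1]{MFY}. It also shows that the symmetry and curvature assumptions of \cite[Theorem~2.2]{MFY} are unnecessary.

\begin{theorem}[Moderately heavy tails]\label{thm:moderate}
Let $\bar\pi$ be centered and $\kappa$-concave, where $-c_1/d\le\kappa\le0$ for a constant $c_1>0$. Assume that $U\in C^2$, that $\|\Cov X\|=\cO(1)$, and that for every fixed $C>0$,
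\[
\sup_{|x|\le C\sqrt d}|\nabla U(x)|=\cO(\sqrt d),\qquad \sup_{|x|\le C\sqrt d}\|\nabla^2U(x)\|=\cO(1).
\]
Fix $l_o\in[1,2]$ and $c_R,c_h>0$, and set $R=c_R\sqrt d$ and $h=c_h/d$. There is a constant $c>0$ such that
\[
\nmix(\varepsilon,\bar\pi_0)=\cO\big(d\log(2M/\varepsilon)\big),
\]
uniformly over $\varepsilon$ and $M$-warm starts with $M/\varepsilon\le e^{c\sqrt d}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{SPS and SCPS for heavier-tailed targets}

The assumptions of the next theorem are implied by those of \cite[Theorem~2.4]{MFY}, where the same derivative bounds are imposed on larger balls.

\begin{theorem}[Heavier tails]\label{thm:heavy}
Let $\bar\pi$ be $\kappa$-concave with fixed $\kappa\in[-1,0)$. Assume that $U\in C^2$, that $r=\cO(\sqrt d)$, and that for every fixed $C>0$,
\[
\sup_{|x|\le C\sqrt d}|\nabla U(x)|=\cO(d),\qquad \sup_{|x|\le C\sqrt d}\|\nabla^2U(x)\|=\cO(d).
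\]
Fix $l_o\in[1,2]$ and $c_R,c_h>0$, and set $R=c_R\sqrt d$ and $h=c_hd^{-3/2}$. Then
\[
\nmix(\varepsilon,\bar\pi_0)=\cO(d^3)
\]
for fixed $\varepsilon$ and $M$-warm starts with $M=\cO(1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

These assumptions admit badly conditioned targets, for which $d^3$ steps are needed. Finer information gives faster rates. If $\bar\pi$ is $(-1/\nu)$-concave, then $U$ is locally Lipschitz, so $\nabla U$ exists almost everywhere. Let $\sigma,G,H$ be finite numbers such that
\begin{equation}\label{eq:params}
\inf_{|\theta|=1}\PP(|\ip\theta X|\le\sigma)\ge\tfrac23,\qquad
G\ge\E|\nabla U(X)|,\qquad
H\ge\max\big\{\sqrt\nu,\ \E|d-\ip X{\nabla U(X)}|\big\}.
\end{equation}
Here $\sigma$ bounds the width of the target in every direction. The numbers $G$ and $H$ bound its sensitivity to translations and to dilations.

\begin{theorem}[A non-asymptotic bound for SCPS]\label{thm:general}
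Let $l_o\in[1,2)$ and $A\ge1$. There are constants $c,C>0$, depending only on $l_o$ and $A$, with the following property. Let $\bar\pi$ be $(-1/\nu)$-concave with $\nu\ge1$, assume \eqref{eq:params}, and take
\[
R\ge\frac\sigma A,\qquad h=\frac{c_h}{(r+R)(G+H/R)},\qquad 0<c_h\le cs^3.
\]
Then, for every $M$-warm start,
\[
\nmix(\varepsilon,\bar\pi_0)\le\frac{C}{c_h^2s^3}\Big(\sigma^2+\frac{R^2}\nu\Big)\Big(G+\frac HR\Big)^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}, which also proves the next two corollaries.\end{proof}

In both corollaries, $l_o\in[1,2)$, $\varepsilon$ and $M$ are fixed, and $c_h>0$ is a sufficiently small constant that may depend on them.

\begin{corollary}[Linear mixing]\label{cor:linear}
Let $\bar\pi$ be $(-1/\nu)$-concave with $1\le\nu=\cO(d)$. Assume that it is \emph{well scaled}, meaning that \eqref{eq:params} holds with
\[
\sigma=\cO(1),\qquad G=\cO(\sqrt d),\qquad H=\cO(\sqrt{\nu d}).
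\]
If $R=\Omega(\sqrt\nu)$, $R=\cO(\sqrt d)$ and $h=c_h/d$, then SCPS satisfies $\nmix(\varepsilon,\bar\pi_0)=\cO(dR^2/\nu)$. In particular,
\[
\nmix(\varepsilon,\bar\pi_0)=\cO(d)\ \text{ if }R\asymp\sqrt\nu,\qquad
\nmix(\varepsilon,\bar\pi_0)=\cO(d^2/\nu)\ \text{ if }R\asymp\sqrt d.
\]
\end{corollary}

Targets with a larger index, including log-concave ones, are $(-1/d)$-concave and can be treated with $\nu=d$. The choice $c_h=1/\log d$ serves all fixed $M$ and $\varepsilon$ at once, at the cost of a factor $\log^2d$.

\begin{corollary}[Radial targets without a curvature condition]\label{cor:radial}
Let $\bar\pi$ be radially symmetric and $\kappa$-concave with fixed $\kappa\in[-1,0)$. Assume that $r=\cO(\sqrt d)$ and that $|\nabla U|=\cO(d)$ on the unit ball. Then SCPS with $R=1$ and $h=c_h/(d(1+r))$ satisfies $\nmix(\varepsilon,\bar\pi_0)=\cO(d^2)$.
\end{corollary}

\subsection{Lower bounds}

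Let $n_*$ be the supremum of $\nmix(1/4,\bar\pi_0)$ over all $3$-warm starts.

\begin{theorem}[Optimality]\label{thm:lower}
The following bounds hold uniformly over $h>0$ and over the stated ranges of $R$.
\begin{enumerate}[label=(\roman*)]
\item Let $\bar\pi$ be a centered Student's $t$ law with any number of degrees of freedom. Let its scale matrix be diagonal, with the first $\lceil d/2\rceil$ entries equal to $1$ and the others equal to $4$. Then $n_*=\Omega(d)$ for all $l_o\in[1,2]$ and $R>0$.
\item For each fixed $\kappa\in[-1,0)$, there are targets satisfying the assumptions of Theorem~\ref{thm:heavy}, with the derivative bounds valid on all of $\R^d$, such that $n_*=\Omega(d^3)$ for all $l_o\in[1,2]$ and $R>0$.
\item Let $\bar\pi$ be the standard Student's $t$ law, and fix $\nu\ge1$ and $l_o\in[1,2]$. Then $n_*=\Omega(d^2)$ if $R=\Omega(\sqrt d)$, and also for all $R>0$ if $l_o=2$. If $l_o\in(1,2)$ and $R\ge1$, then $n_*=\Omega(d\min\{R^2,d\})$.
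\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The targets in (i) are well scaled for $1\le\nu=\cO(d)$, by Corollary~\ref{cor:examples} below. When $\nu\asymp d$, they also satisfy the assumptions of Theorem~\ref{thm:moderate}, as checked in the proof of \cite[Corollary~4.1]{MFY}. For the target in (iii) and $l_o\in(1,2)$, the mixing time at the best step size has order exactly $dR^2$ throughout $1\le R\le\sqrt d$.

\section{Stereographic and Sub-Cauchy projection samplers}\label{sec:samplers}

\subsection{Projection maps}

Put $a=l_o-1\in[0,1]$, $b=l_oR$ and $e=e_{d+1}$. In \cite{MFY}, a point $u$ with $|u-e|=1$ and $u_{d+1}<l_o$ is sent to $bu_{1:d}/(l_o-u_{d+1})$. We move the observer to the origin by the isometry $\zeta=(u_{1:d},l_o-u_{d+1})$. With $\HH=\R^d\times(0,\infty)$, the sphere, its bright side and the projection become
\[
\cS=\{\zeta:|\zeta-ae|=1\},\qquad \cS_+=\cS\cap\HH,\qquad x=b\,\zeta_{1:d}/\zeta_{d+1}.
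\]
Let $\mathsf n=\zeta-ae$ be the unit normal at $\zeta$, and set
\[
j(\zeta)=\ip\zeta{\mathsf n}=1-a^2+a\zeta_{d+1}=\tfrac12(|\zeta|^2+1-a^2).
\]
Each $z\in\HH$ can be written uniquely as $z=\rho(z)p(z)$, with $\rho(z)>0$ and $p(z)\in\cS_+$.

\begin{lemma}[Polar coordinates at the observer]\label{lem:polar}
In the coordinates $z=\rho\zeta$, we have $dz=\rho^dj(\zeta)\,d\rho\,d\zeta$. Moreover,
\[
\|Dp(z)\|\le\frac4{|z|},\qquad \rho(z)\le\frac{2|z|^2}{z_{d+1}},\qquad \sqrt{1-a^2}\,\rho(z)\le|z|.
\]
\end{lemma}
\begin{proof}
Along a curve, $\dot z=\dot\rho\,\zeta+\rho\dot\zeta$ with $\dot\zeta\perp\mathsf n$. This gives the Jacobian, and also $\rho\dot\zeta=\dot z-\zeta\ip{\mathsf n}{\dot z}/j$. Since $|\zeta|^2/2\le j\le|\zeta|$, we get $\|Dp\|\le2|\zeta|/(j\rho)\le4/|z|$. The identity $|z|^2=(1-a^2)\rho^2+2a\rho z_{d+1}$ gives the last bound. It gives the middle one by separating the cases $a\le1/2$ and $a>1/2$.
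\end{proof}

\subsection{Projection samplers}

Let $\pi$ be the transformed target on $\cS_+$. The raw proposal $Q(\zeta,\cdot)$ is the law of
\begin{equation}\label{eq:proposal}
\zeta'=ae+\lambda(\mathsf n+h\xi^\perp),\qquad \xi^\perp=\xi-\ip\xi{\mathsf n}\mathsf n,\qquad \lambda=(1+h^2|\xi^\perp|^2)^{-1/2}.
\end{equation}
If $\zeta'\notin\cS_+$, SCPS continues along the same great circle in equal steps until it reaches $\cS_+$. The resulting proposal is symmetric \cite[Section~2.2]{GLRY}, and by construction it commutes with orthogonal maps of $\R^d$. The Metropolis rule then defines a $\pi$-reversible kernel $P$, whose mixing time equals that of the Euclidean chain. Discarding the stepped-out moves gives
\begin{equation}\label{eq:flow}
\pi(\zeta)P(\zeta,A)\ge\int_A\min\{\pi(\zeta),\pi(\zeta')\}\,Q(\zeta,d\zeta'),\qquad A\subseteq\cS_+.
\end{equation}

We use one estimate from \cite[Proposition~5.6]{MFY}. If $h\le(d+1)^{-1/2}$, then the raw proposals from two points at geodesic distance $\theta$ are within $2F(h^{-1}\tan(\theta/2))-1$ in total variation. Letting $\theta\downarrow0$ shows that, for such $h$ and every measurable $A$,
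\begin{equation}\label{eq:lip}
\zeta\mapsto Q(\zeta,A)\quad\text{is $h^{-1}$-Lipschitz on $\cS$ for the geodesic distance.}
\end{equation}

\section{$\kappa$-concave distributions}\label{sec:kappa}

\subsection{A log-concave lift}

A $\kappa$-concave law is $\kappa'$-concave for all $\kappa'\le\kappa$. In each of our upper bounds we may therefore write $\bar\pi\propto V^{-m}$, with $m=d+\nu$, $1\le\nu<\infty$, and $V$ positive and convex. Integrability forces $V$ to have a positive minimum, so we can normalize it by $\E[1/V(X)]=1/m$. Let $N\sim\mathrm{Gamma}(m,1)$ be independent of $X$, and define
\[
T=N/V(X),\qquad Y=TX,\qquad Z=(Y,bT)\in\HH.
\]
Then $\E T=1$, and $(X,T)$ has density proportional to $t^{m-1}e^{-tV(x)}$. Hence $Z$ has density $\mu=e^{-\Psi}$, where
\begin{equation}\label{eq:Psi}
\Psi(y,bt)=tV(y/t)-(\nu-1)\log t+\text{const}
\end{equation}
on $\HH$ and $\Psi=+\infty$ elsewhere. The perspective of a convex function is convex and $\nu\ge1$, so $\mu$ is log-concave. With $x=y/t$,
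\begin{equation}\label{eq:gradPsi}
\nabla\Psi(y,bt)=\Big(\nabla V(x),\ \frac1b\Big[V(x)-\ip x{\nabla V(x)}-\frac{\nu-1}t\Big]\Big).
\end{equation}
The projection sends $p(Z)$ to $X$. Thus $p(Z)\sim\pi$, and Lemma~\ref{lem:polar} gives
\begin{equation}\label{eq:pi}
\pi(\zeta)=j(\zeta)\int_0^\infty\mu(\rho\zeta)\rho^d\,d\rho\ \propto\ \bar\pi(x)\,\zeta_{d+1}^{-(d+1)}j(\zeta).
\end{equation}

\begin{lemma}[Moments of the lift]\label{lem:lift}
Let $\sigma$ be as in \eqref{eq:params}. The following hold with universal constants.
\begin{enumerate}[label=(\alph*)]
\item $\PP(T\le u)\le u$ for all $u>0$, and $\Var T\le1/\nu$.
\item $cr\le\E|Y|\le(\E|Y|^2)^{1/2}\le C\min\{r,\sigma\sqrt d\}$.
\item $c(r+R)\le\E|Z|\le C(r+R)$ and $\|\Cov Z\|\le C(\sigma^2+R^2/\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:technical}.\end{proof}

\subsection{Application to Bayesian posteriors}

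After a translation, the targets of \cite[Corollaries~4.1, 4.3 and~4.4]{MFY} take the forms below. Each is $(-1/\nu)$-concave \cite[Section~4.2]{MFY}.
\begin{align*}
\text{Student's $t$:}\quad&\bar\pi(x)\propto\big[\nu+x^\top S^{-1}x\big]^{-(d+\nu)/2},\\
\text{quartic regression:}\quad&\bar\pi(x)\propto\big[b_0+\|D_0x\|_4^4+\|\epsilon-D_1x\|_4^4\big]^{-(d+\nu)/4},\\
\text{censored regression:}\quad&\bar\pi(x)\propto\int_{\{v\le\epsilon\}}\big[2b_0+x^\top S^{-1}x+|v-D_1x|^2\big]^{-(d+k+\nu)/2}dv.
\end{align*}
Here $k$ is fixed, $D_1\in\R^{k\times d}$, $\epsilon\in\R^k$, $S\succ0$ and $b_0\asymp\nu$. As in \cite{MFY}, the norms of $S^{\pm1}$, $D_0^{\pm1}$, $D_1$ and $\epsilon$ are $\cO(1)$. The censored posterior is centered at the location given by the uncensored responses.

\begin{corollary}[Bayesian examples]\label{cor:examples}
For $1\le\nu=\cO(d)$, these three families satisfy \eqref{eq:params} with $\sigma=\cO(1)$, $G=\cO(\sqrt d)$ and $H=\cO(\sqrt\nu)$. Hence Corollary~\ref{cor:linear} applies, and SCPS with $R\asymp\sqrt\nu$ mixes in $\cO(d)$ steps.
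\end{corollary}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

For instance, the quartic model with $\nu=3/2$ discussed in \cite{MFY} has the bound $\cO(d^{9+\delta})$ there.

\section{Overview of proof techniques}\label{sec:overview}

\subsection{Mixing-time upper bound via a log-concave minorant}

We use the KLS theorem in the following form. It is \cite[Theorem~1.1]{BKL}, combined with the standard equivalence of the Poincar\'e, Cheeger and concentration inequalities for log-concave laws, which is recalled there.

\begin{theorem}[Bizeul, Klartag and Lehec]\label{thm:KLS}
There is a universal constant $C_0$ such that every log-concave probability density $\mu$ with $\|\Cov\mu\|\le\Lambda$, in any dimension, and every Lipschitz function $\phi$ satisfy
\[
\inf_{u\in\R}\int|\phi-u|\,d\mu\le C_0\sqrt\Lambda\int|\nabla\phi|\,d\mu.
\]
If $\phi$ is $1$-Lipschitz, then also $\mu(|\phi-\int\phi\,d\mu|\ge u)\le2\exp(-u/(C_0\sqrt\Lambda))$ for all $u>0$.
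\end{theorem}

Let $\cF(A)=\int_AP^2(\zeta,A^c)\,\pi(d\zeta)$ be the two-step flow out of $A\subseteq\cS_+$. We aim for the $s$-conductance bound
\begin{equation}\label{eq:cond}
\cF(A)\ge\Phi\cdot(\pi(A)-s)\qquad\text{whenever }\pi(A)\le\tfrac12.
\end{equation}
The next proposition reduces it to a question about Gaussian steps in $\R^{d+1}$. For $\tau,\ell>0$, define the bad set
\[
\cB=\big\{z\in\HH:\ \PP\big(\Psi(z+\tau\xi)>\Psi(z)+\ell\big)>0.01\big\}.
\]

\begin{proposition}[Conductance from the lift]\label{prop:cond}
Let $l_o\in[1,2]$, $h\le(d+1)^{-1/2}$ and $\|\Cov Z\|\le\Lambda$. Suppose that a convex set $K\subseteq\HH$ and numbers $\tau,\ell,r_->0$ satisfy:
\begin{enumerate}[label=(A\arabic*)]
\item $100\,h(1+hd)\rho(z)\le\tau$ for all $z\in K$;
\item $\mu(K\setminus\cB)\ge1-s/2$;
\item $(1+2C_0\sqrt\Lambda/r_-)\,\mu(K\cap\{|z|<2r_-\})\le s/2$.
\end{enumerate}
Then \eqref{eq:cond} holds with $\Phi=ce^{-\ell}\min\{1,hr_-/\sqrt\Lambda\}$, where $c>0$ is universal.
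\end{proposition}
\begin{proof}See Appendix~\ref{app:cond}.\end{proof}

The mass that (A2) allows us to discard has no factor $h$, in contrast with \cite[Proposition~5.1]{MFY}. The passage from \eqref{eq:cond} to mixing is standard \cite{LawSok,LS}, and we include a proof for completeness.

\begin{lemma}[Mixing from two-step conductance]\label{lem:mix}
If \eqref{eq:cond} holds, then $\nmix(\varepsilon,\bar\pi_0)\le\lceil16\Phi^{-2}\log(1/s)\rceil$ for every $M$-warm start.
\end{lemma}
\begin{proof}See Appendix~\ref{app:technical}.\end{proof}

Under the assumptions of Proposition~\ref{prop:cond}, we conclude that
\begin{equation}\label{eq:master}
\nmix(\varepsilon,\bar\pi_0)\le Ce^{2\ell}\Big(1+\frac\Lambda{h^2r_-^2}\Big)\log\frac1s.
\end{equation}

\subsection{Main ingredients for the lower bounds}

Let $(X_n)$ be the stationary Euclidean chain, and put $\cJ(f)=\E(f(X_1)-f(X_0))^2$. A statistic with small jumps and a wide stationary law forces slow mixing.

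\begin{lemma}[Slow statistics]\label{lem:slow}
If $\alpha_1<\alpha_2$ are the $1/3$- and $2/3$-quantiles of $f(X)$, then $n_*\ge(\alpha_2-\alpha_1)^2/(36\cJ(f))$.
\end{lemma}

One such statistic is $\log\pi$. Another is a coordinate of the direction $\omega=x/|x|$. For a set $I$ of indices, let $\omega_I$ be the projection of $\omega$ onto the corresponding coordinates.

\begin{lemma}[Angular jumps]\label{lem:angle}
Let $|I|\ge d/2$, $B(x)=|\omega_I|^2$ and $f(x)=\min\{1,L|\omega_1|\}$ with $L>0$. For every target and all $l_o,R,h$,
\[
\cJ(f)\le CL^2d^{-2}\,\E B(X)+2\PP(B(X)>\tfrac14)+Ce^{-cd},
\]
with universal constants.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}. The idea of the second is that a large change of direction almost always increases $B$. Reversibility makes increases and decreases equally likely, so such moves are rarely accepted.

\section{Discussion and Future Directions}\label{sec:discussion}

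Stereographic projection is conformal, so it stretches radial and angular moves equally. The Sub-Cauchy projection stretches radial moves by an extra factor of order $|x|/R$ when $|x|\gg R$. A Student's $t$ law with fixed $\nu$ has radial spread of order $\sqrt d$, while each coordinate has spread of order one. The scale $R\asymp1$ compensates for exactly this ratio.

Several questions remain open. Theorem~\ref{thm:general} depends polynomially on $M/\varepsilon$, with exponents that we have not optimized, and it gives no spectral gap. All our upper bounds need a warm start. The lift need not be log-concave when $\nu<1$. Finally, Theorem~\ref{thm:lower} concerns the parameters $(l_o,R,h)$ studied in \cite{MFY}. It does not cover the shifts, matrix-valued scales and off-axis observers allowed in \cite{GLRY}.

\begin{thebibliography}{99}\small
\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. arXiv:2211.08959.
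\bibitem{BK} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem{Bob} S. G. Bobkov. Convex bodies and norms associated to convex measures. \emph{Probab. Theory Related Fields} 147, 2010.
\bibitem{Bor73} C. Borell. Complements of Lyapunov's inequality. \emph{Math. Ann.} 205, 1973.
\bibitem{Bor74} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 1974.
\bibitem{Bor75} C. Borell. Convex set functions in $d$-space. \emph{Period. Math. Hungar.} 6, 1975.
\bibitem{BM} M. Bre\v sar and A. Mijatovi\'c. Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284.
\bibitem{CPS} S. Caracciolo, A. Pelissetto and A. D. Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. \emph{Phys. Rev. Lett.} 72, 1994.
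\bibitem{GLRY} S. Grazzi, S. Liu, G. O. Roberts and J. Yang. Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066.
\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures Algorithms} 11, 1997.
\bibitem{Kla} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.
\bibitem{LawSok} G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. \emph{Trans. Amer. Math. Soc.} 309, 1988.
\bibitem{LS} L. Lov\'asz and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 1993.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem{MFY} F. Milinanni, T. Farghly and J. Yang. Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513.
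\bibitem{SZ} Song and Zhang. An $O(1)$ bound for the KLS constant. arXiv:2610.01447.
\bibitem{YLR} J. Yang, K. \L atuszy\'nski and G. O. Roberts. Stereographic Markov chain Monte Carlo. \emph{Ann. Statist.} 52, 2024.
\bibitem{Adapt} \emph{Beyond optimal scaling: adaptive high-dimensional Sub-Cauchy sampling via geometry matching}. arXiv:2612.18524.
\bibitem{GPSS} \emph{Dimension-independent spectral gap of Gibbsian polar slice sampling}. arXiv:2612.33243.
\end{thebibliography}

\appendix
\section{Proofs of Main Results}

\subsection{Proofs of the mixing-time upper bounds}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:moderate} and~\ref{thm:heavy}]
For Theorem~\ref{thm:moderate}, put $D=\sqrt d$ and $\nu=d/c_1$. Chebyshev's inequality allows $\sigma=\cO(1)$ and gives $r=\cO(\sqrt d)$. For Theorem~\ref{thm:heavy}, put $D=d$, $\nu=-1/\kappa$ and $\sigma=r$. In this second case we replace $M$ by a constant upper bound, so that $s$ is constant.

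In both cases $\nu\ge1$ for large $d$, $m\asymp d$, $b\asymp\sqrt d$ and $h=c_h/(D\sqrt d)$. Lemma~\ref{lem:lift} allows $\Lambda=\cO(D^2/d)$. On every centered ball of radius $\cO(\sqrt d)$,
\begin{equation}\label{eq:D}
|\nabla U|=\cO(D),\qquad\|\nabla^2U\|=\cO(D^2/d).
\end{equation}

\textbf{Choice of $K$.} For a constant $\eta\in(0,1/2]$, consider the convex set
\[
K=\{(y,bt):\ \eta\le t\le1/\eta,\ \ |y|\le\sqrt d/\eta,\ \ tV(y/t)\le m/\eta\}.
\]
Recall that $TV(X)=N$ has mean $m$. Lemma~\ref{lem:lift} and Markov's inequality give $\mu(K^c)\le C\eta$. For Theorem~\ref{thm:heavy}, we choose $\eta$ so that this is at most $s/2$.

For Theorem~\ref{thm:moderate}, we choose $\eta$, independently of $s$, so that $\sqrt d/\eta\ge\E|Y|+\sqrt d$. Then $Z\notin K$ implies $|Z_{d+1}-b|>b/2$, or $|Y|>\E|Y|+\sqrt d$, or $N>2m$. Since $\Lambda=\cO(1)$, Theorem~\ref{thm:KLS} and the Chernoff bound for $N$ give $\mu(K^c)\le5e^{-c'\sqrt d}$ for some $c'>0$. For large $d$, this is at most $s/2$ whenever $M/\varepsilon\le e^{c'\sqrt d/4}$.

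\textbf{Assumptions (A1) and (A3).} On $K$, Lemma~\ref{lem:polar} gives $\rho\le2|z|^2/z_{d+1}=\cO(\sqrt d)$. Since $hd=\cO(1)$, (A1) holds with some $\tau=\cO(1/D)$. Also $|z|\ge b\eta$ on $K$, so (A3) holds with $r_-=b\eta/2$.

\textbf{Assumption (A2).} It suffices to show that $K\cap\cB$ is empty for some $\ell=\cO(1)$. Let $z\in K$ and suppose that $|\xi|^2\le400(d+1)$. The segment from $z$ to $z+\tau\xi$ has length $\cO(\sqrt d/D)=\cO(1)$. For large $d$, we therefore have $t\ge\eta/2$ and $|x|=\cO(\sqrt d)$ along it, where $x=y/t$. A velocity $\dot z=(\dot y,b\dot t)$ produces $\dot x=(\dot y-\dot tx)/t$, so $|\dot x|=\cO(|\dot z|)$.

Since $\nabla\log V=\nabla U/m$, the function $\log V$ changes by $\cO(\sqrt d/m)$ along the segment. Thus $V=\cO(m)$ there. By \eqref{eq:D},
\[
|\nabla V|=\frac Vm|\nabla U|=\cO(D),\qquad
\|\nabla^2V\|\le\frac Vm\|\nabla^2U\|+\frac V{m^2}|\nabla U|^2=\cO(D^2/d).
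\]
Equation \eqref{eq:gradPsi} now gives $|\nabla\Psi(z)|=\cO(D)$. Along the segment, the second derivative of $\Psi$ in the direction $\dot z$ is
\[
t\ip{\nabla^2V(x)\dot x}{\dot x}+(\nu-1)\dot t^2/t^2=\cO(D^2/d)\,|\dot z|^2.
\]
With probability greater than $0.99$, both $|\xi|^2\le400(d+1)$ and $\ip{\nabla\Psi(z)}\xi\le3|\nabla\Psi(z)|$ hold. On this event, Taylor's formula yields
\[
\Psi(z+\tau\xi)-\Psi(z)\le C(\tau D+\tau^2D^2)=\cO(1),
\]
uniformly in $z\in K$. This proves (A2).

\textbf{Conclusion.} Since $hr_-\asymp1/D$, the bound \eqref{eq:master} gives $\nmix=\cO(D^4d^{-1}\log(1/s))$. The choices $D=\sqrt d$ and $D=d$ give the two theorems.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Constants in this proof depend only on $l_o$ and $A$. The constant in the condition $c_h\le cs^3$ is chosen last. Put $J=G+H/R$ and $r_0=r+R$, and let $\Lambda=C(\sigma^2+R^2/\nu)$ be as in Lemma~\ref{lem:lift}. We have
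\[
H\ge\E\big[(d-r|\nabla U(X)|)\one_{|X|\le r}\big]\ge\tfrac23d-rG,
\]
and therefore
\begin{equation}\label{eq:Jr}
Jr_0\ge rG+H\ge\tfrac23d.
\end{equation}
For small $c_h$, it follows that $hd\le1$ and $h\le(d+1)^{-1/2}$.

\textbf{Assumption (A1).} Set $\eta=s/16$ and
\[
K=\{z:\ z_{d+1}\ge2b\eta,\ \ |z|\le8\E|Z|/s\}.
\]
Lemma~\ref{lem:lift}(a) and Markov's inequality give $\mu(K^c)\le s/4$. Since $a<1$, Lemma~\ref{lem:polar} gives $\rho\le Cr_0/s$ on $K$. Hence (A1) holds with $\tau=Cc_h/(sJ)$. Because $J\ge1/R$, we have $3\tau\le b\eta$ once $c_h/s^3$ is small enough.

\textbf{Assumption (A2).} Take $\ell=1$. Substituting $V(X)=N/T$ and $\nabla V=V\nabla U/m$ into \eqref{eq:gradPsi} gives
\[
T\,\nabla\Psi(Z)=\Big(\frac Nm\nabla U(X),\ \frac1b\Big[\frac Nm\big(d-\ip X{\nabla U(X)}\big)+\nu\Big(\frac Nm-1\Big)+1\Big]\Big).
\]
The variable $N/m$ is independent of $X$, with mean $1$ and variance $1/m\le1/\nu$. Consequently,
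\begin{equation}\label{eq:meangrad}
\E\big[T|\nabla\Psi(Z)|\big]\le G+(H+2\sqrt\nu)/b\le3J.
\end{equation}

Let $z\in K\cap\cB$. With probability at least $0.008$, both $\xi_{d+1}\ge-3$ and $\mu(z+\tau\xi)\le\mu(z)/2$ hold. Thus
\[
\mu(z)\le250\,\E\big[|\mu(z+\tau\xi)-\mu(z)|\one_{\xi_{d+1}\ge-3}\big].
\]
When $\xi_{d+1}\ge-3$, the segment from $z$ to $z+\tau\xi$ stays in $\{z_{d+1}\ge b\eta\}$, where $\mu$ is locally Lipschitz. Write the increment as an integral along this segment and integrate over $z$. Fubini's theorem and \eqref{eq:meangrad} give
\[
\mu(K\cap\cB)\le250\,\tau\int_{z_{d+1}\ge b\eta}\E|\ip{\nabla\mu(z)}\xi|\,dz
\le\frac{750\,\tau J}\eta\le\frac{Cc_h}{s^2}.
\]
This is at most $s/4$ once $c_h/s^3$ is small enough, which proves (A2).

\textbf{Assumption (A3).} Let $C_1$ be a large universal constant. Suppose first that $\E|Z|\ge C_1\sqrt\Lambda\log(1/s)$, and take $r_-=\E|Z|/4$. The prefactor in (A3) is then at most $2$, and Theorem~\ref{thm:KLS} gives
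\[
\PP(|Z|<2r_-)\le2s^{C_1/(2C_0)}\le s/4.
\]
In the opposite case, $\Lambda\le CR^2$ implies $r_0\le CR\log(1/s)$. We then take $r_-=b\eta$, for which the set in (A3) is empty. In both cases (A3) holds and $r_-\ge sr_0/(C\log(1/s))$.

\textbf{Conclusion.} Since $hr_0=c_h/J$, the bound \eqref{eq:master} gives
\[
\nmix(\varepsilon,\bar\pi_0)\le C\Big(1+\frac{\Lambda J^2\log^2(1/s)}{c_h^2s^2}\Big)\log\frac1s.
\]
The theorem follows because $R^2J^2/\nu\ge1$ and $\log^3(1/s)\le C/s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Enlarging $G$ and $H$ if necessary, take $G\asymp\sqrt d$ and $H\asymp\sqrt{\nu d}$. Then $J\asymp\sqrt d$ and $\sigma/R=\cO(1)$. Lemma~\ref{lem:lift}(b) gives $r=\cO(\sqrt d)$, so $Jr_0\asymp d$ by \eqref{eq:Jr}. Theorem~\ref{thm:general} therefore applies to $h=c_h/d$, and it gives $\cO((1+R^2/\nu)d)=\cO(dR^2/\nu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radial}]
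A radial convex function is nondecreasing in $|x|$, so $\ip x{\nabla U}=|x||\nabla U|$. Integration by parts in the radius shows that this quantity has mean $d$. Together with the gradient bound on the unit ball, this allows $G\asymp H\asymp d$.

The vector $Y$ is radially symmetric, so $\E\ip\theta Y^2=\E|Y|^2/d=\cO(1)$ for every unit $\theta$. By Lemma~\ref{lem:lift}(a),
\[
\PP(|\ip\theta X|>\sigma)\le\tfrac16+\PP(|\ip\theta Y|>\sigma/6),
\]
which allows $\sigma=\cO(1)$. Now apply Theorem~\ref{thm:general} with $R=1$.
\end{proof}

\subsection{Proof of the conductance lower bound}\label{app:cond}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
\textbf{Step 1: a log-concave minorant.} Define
\[
q(z)=\inf\{u\in\R:\PP(\Psi(z+\tau\xi)\le u)\ge0.99\}\in(-\infty,\infty].
\]
The set $\{(z,u,v):\Psi(z+\tau v)\le u\}$ is convex. By Pr\'ekopa's theorem, the probability above is therefore log-concave in $(z,u)$. Its superlevel set at $0.99$ is the epigraph of $q$, so $q$ is convex. Set
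\[
\tilde\mu=\one_K\exp(-\max\{\Psi,\,q-\ell\}).
\]
This function is log-concave, is at most $\mu$, and equals $\mu$ on $K\setminus\cB$. By (A2), its mass is at least $1-s/2$. After normalization, its covariance thus has norm at most $2\Lambda$. The image of $\tilde\mu$ under $p$ has density
\[
\tilde\pi(\zeta)=j(\zeta)\int_0^\infty\tilde\mu(\rho\zeta)\rho^d\,d\rho.
\]

\textbf{Step 2: from Gaussian to spherical steps.} Let $z=\rho\zeta$ satisfy $\tilde\mu(z)>0$, and let $\zeta'$ be given by \eqref{eq:proposal}. We claim that, with probability at least $0.97$,
\begin{equation}\label{eq:good}
\zeta'\in\cS_+,\qquad j(\zeta')\ge j(\zeta)/2,\qquad\mu(\rho\zeta')\ge e^{-\ell}\tilde\mu(\rho\zeta).
\end{equation}
The set $\mathcal D=\{v:\mu(z+\tau v)\ge e^{-\ell}\tilde\mu(z)\}$ is convex. By the definition of $q$, its standard Gaussian measure is at least $0.99$. It contains the centered closed ball of radius $2$, since otherwise it would lie in a half-space of measure at most $F(2)<0.98$.

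With probability at least $0.97$, we have $\xi\in\mathcal D$, $|\ip\xi{\mathsf n}|\le3$ and $|\xi^\perp|^2\le100d$. Since $1-\lambda\le h^2|\xi^\perp|^2/2$, on this event
\[
\zeta'-\zeta=h(\lambda\xi+\theta\mathsf n)\qquad\text{with}\qquad|\theta|\le3+50hd.
\]
Put $\alpha=h\rho/\tau$ and $v=\alpha(\lambda\xi+\theta\mathsf n)$, so that $\rho\zeta'=z+\tau v$. By (A1), $4\alpha\le1$ and $4\alpha|\theta|\le2$. Hence $4\alpha\lambda\xi$ and $4\alpha\theta\mathsf n$ belong to $\mathcal D$. So does their midpoint $2v$, and so does $v$.

The inclusion $v\in\mathcal D$ is the last assertion of \eqref{eq:good}. The inclusion $2v\in\mathcal D$ gives $z+2\tau v\in\HH$, that is, $\zeta'_{d+1}>\zeta_{d+1}/2$. This implies the other two assertions.

\textbf{Step 3: one-step transitions.} Fix $A\subseteq\cS_+$ with $\pi(A)\le1/2$, and put $f=Q(\cdot,A)$ and $g=P(\cdot,A)$. By \eqref{eq:pi},
\[
\min\{\pi(\zeta),\pi(\zeta')\}\ge\int_0^\infty\min\{\mu(\rho\zeta)j(\zeta),\,\mu(\rho\zeta')j(\zeta')\}\rho^d\,d\rho.
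\]
Insert this into \eqref{eq:flow}, both for $A$ and for $\cS_+\setminus A$. Applying \eqref{eq:good} separately for each $\rho$ gives
\begin{equation}\label{eq:twosided}
\pi g\ge\tfrac12e^{-\ell}\tilde\pi\,(f-0.03),\qquad \pi(1-g)\ge\tfrac12e^{-\ell}\tilde\pi\,(0.97-f).
\end{equation}

\textbf{Step 4: the two-step flow.} Write $\cF=\cF(A)$. Reversibility gives $\cF=\int g(1-g)\,d\pi$. For $A'=\{g>1/2\}$, it follows that
\[
|\pi(A')-\pi(A)|\le\int|\one_{A'}-g|\,d\pi=\int\min\{g,1-g\}\,d\pi\le2\cF.
\]
Define
\[
E=\{\zeta\in A':f(\zeta)\le\tfrac34\}\cup\{\zeta\in\cS_+\setminus A':f(\zeta)\ge\tfrac14\}.
\]
By \eqref{eq:twosided}, $\pi\min\{g,1-g\}\ge e^{-\ell}\tilde\pi/10$ on $E$. Hence
\begin{equation}\label{eq:E}
\tilde\pi(E)\le20e^\ell\cF.
\end{equation}

\textbf{Step 5: isoperimetry.} Let $\chi(u)=\min\{1,\max\{u,0\}\}$, and set
\[
\phi(z)=\chi\big(|z|/r_--1\big)\,\chi\big(2f(p(z))-\tfrac12\big),\qquad \delta=\mu(K\cap\{|z|<2r_-\}).
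\]
Where $p(z)\notin E$, the second factor is locally constant and equals $\one_{A'}(p(z))$. By \eqref{eq:lip} and Lemma~\ref{lem:polar}, $\phi$ is Lipschitz on $\HH$, and almost everywhere
\[
|\nabla\phi(z)|\le\frac8{hr_-}\one_E(p(z))+\frac1{r_-}\one_{|z|<2r_-}.
\]
Both $\{\phi=0\}$ and $\{\phi=1\}$ have $\tilde\mu$-measure at least $\pi(A)-2\cF-s/2-\tilde\pi(E)-\delta$. This number is therefore a lower bound for $\int|\phi-u|\,d\tilde\mu$, for every $u\in\R$. Theorem~\ref{thm:KLS}, applied to the normalization of $\tilde\mu$, gives
\[
\pi(A)-2\cF-\frac s2-\tilde\pi(E)-\delta\le2C_0\sqrt\Lambda\Big(\frac{8\tilde\pi(E)}{hr_-}+\frac\delta{r_-}\Big).
\]
Using (A3) and \eqref{eq:E}, we obtain $\pi(A)-s\le Ce^\ell\big(1+\sqrt\Lambda/(hr_-)\big)\cF$, as required.
\end{proof}

\subsection{Technical results}\label{app:technical}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
(a) The variable $T$ is log-concave, and so is its survival function. The latter equals $1$ at $0$, and is at least $1/e$ at $\E T=1$ by Gr\"unbaum's inequality (see \cite{LV}). Thus $\PP(T>u)\ge e^{-u}\ge1-u$ for $u\le1$.

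By \eqref{eq:Psi} and Pr\'ekopa's theorem, $T$ has density $t^{\nu-1}g(t)$ with $g$ log-concave. For such $g$, the map $u\mapsto\Gamma(u)^{-1}\int_0^\infty t^{u-1}g(t)\,dt$ is log-concave \cite{Bor73}. Evaluating it at $\nu,\nu+1,\nu+2$ gives $\E T^2\le1+1/\nu$.

(b) We use Borell's lemma \cite{Bor74}: if a seminorm of a log-concave vector is at most $u$ with probability at least $3/5$, then its second moment is at most $Cu^2$. Since $\PP(T>15)\le1/15$, the events $\{|Y|\le15r\}$ and $\{|\ip\theta Y|\le15\sigma\}$ each have probability at least $3/5$. Hence $\E|Y|^2\le Cr^2$, and $\E\ip\theta Y^2\le C\sigma^2$ for all unit $\theta$. For the lower bound,
\[
\PP(|Y|\ge r/6)\ge\PP(|X|\ge r)-\PP(T<1/6)\ge1/6.
\]

(c) The first claim follows from (b) and $R\le b\le2R$. For the second, use $\|\Cov Z\|\le2\|\Cov Y\|+2b^2\Var T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $g_n=P^ng_0\in[0,M]$ be the density of the chain at time $n$ with respect to $\pi$, and put $v_n=\Var_\pi g_n$. Then $v_n-v_{n+1}=\mathcal E(g_n)$, where
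\[
\mathcal E(g)=\tfrac12\iint(g(\zeta)-g(\zeta'))^2\,\pi(d\zeta)P^2(\zeta,d\zeta').
\]
Subtract a median from $g_n$, and let $w$ be the positive or negative part with the larger $L^2(\pi)$ norm. Then $\|w\|_2^2\ge v_n/2$, $\mathcal E(w)\le\mathcal E(g_n)$ and $\pi(w>0)\le1/2$. By \eqref{eq:cond} and the Cauchy--Schwarz inequality,
\begin{align*}
\Phi\,(\|w\|_2^2-sM^2)&\le\int_0^{M^2}\cF(\{w^2>u\})\,du\\
&=\tfrac12\iint|w(\zeta)^2-w(\zeta')^2|\,\pi(d\zeta)P^2(\zeta,d\zeta')\le\sqrt{2\mathcal E(w)}\,\|w\|_2.
\end{align*}
As long as $v_n\ge4sM^2=\varepsilon^2$, the left side is at least $\Phi\|w\|_2^2/2$. In that case $v_{n+1}\le(1-\Phi^2/16)v_n$. The lemma follows because $v_0\le M$, $M/\varepsilon^2\le1/s$, and the total variation distance is at most $\sqrt{v_n}$.
\end{proof}

\subsection{Proofs for the examples}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
Each target is the law of a ratio $W/\Theta$, so that $\bar\pi(x)=\int_0^\infty t^d\varphi(tx,t)\,dt$, where $(W,\Theta)$ has density
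\[
\varphi(w,t)\propto\varphi_0(w,t)\,\psi(t\epsilon-D_1w),\qquad
\varphi_0(w,t)\propto e^{-\|Lw\|_q^q}\,t^{\nu-1}e^{-b_0t^q}.
\]
This is checked by evaluating a Gamma integral, with the following choices.
\begin{itemize}
\item Student's $t$: $q=2$, $L=(2S)^{-1/2}$, $b_0=\nu/2$ and $\psi=1$.
\item Quartic regression: $q=4$, $L=D_0$ and $\psi(v)=e^{-\|v\|_4^4}$.
\item Censored regression: $q=2$, $L=(2S)^{-1/2}$ and $\psi(v)=\prod_{i\le k}F(v_i)$.
\end{itemize}
In each case $\psi:\R^k\to(0,1]$ is a fixed function with bounded gradient.

Write $\E_0$ for expectation under the probability density $\varphi_0$. Under $\varphi_0$, the variables $W$ and $\Theta$ are independent, $LW$ has independent centered coordinates with a fixed law, and $b_0\Theta^q\sim\mathrm{Gamma}(\nu/q,1)$. Thus $\E_0\Theta=\cO(1)$. Moreover, $1/\Theta$, $\ip\theta W$ and $\Theta\epsilon-D_1W$ are tight, uniformly in $d$ and in the unit vector $\theta$. It follows that $\E_0\psi\ge c$, and hence $\varphi\le C\varphi_0$. The same tightness then holds under $\varphi$, which gives $\sigma=\cO(1)$.

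Differentiating under the integral sign gives $\nabla\bar\pi(x)=\int t^{d+1}\nabla_w\varphi(tx,t)\,dt$. Therefore
\[
\E|\nabla U(X)|\le\iint t|\nabla_w\varphi|\,dw\,dt\le C\,\E_0\big[\Theta(|\nabla_w\log\varphi_0|+1)\big]=\cO(\sqrt d).
\]
For dilations, use $u^d\bar\pi(ux)=u^{-1}\int t^d\varphi(tx,t/u)\,dt$ and differentiate at $u=1$. This yields
\[
\E|d-\ip X{\nabla U(X)}|\le\iint|\varphi+t\,\partial_t\varphi|\,dw\,dt\le C\,\E_0\big[|\nu-qb_0\Theta^q|+\Theta\big]=\cO(\sqrt\nu),
\]
because $qb_0\Theta^q$ has mean $\nu$ and variance $q\nu$ under $\varphi_0$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Truncating $f$ to $[\alpha_1,\alpha_2]$ does not increase $\cJ(f)$, so we may assume that $f$ is bounded. The spectral theorem and the inequality $1-u^n\le n(1-u)$ on $[-1,1]$ give
\[
\E(f(X_n)-f(X_0))^2\le n\cJ(f).
\]
The law $\bar\pi_0=\bar\pi(\,\cdot\mid f\le\alpha_1)$ is $3$-warm. If the chain started from it is within $1/4$ of $\bar\pi$ at time $n$, then
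\[
\PP\big(f(X_0)\le\alpha_1,\ f(X_n)\ge\alpha_2\big)\ge\tfrac13\big(\tfrac13-\tfrac14\big)=\tfrac1{36}.
\]
Combining the two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Since $\cJ(f)\le1$, we may assume that $d$ is large. Let $X'$ be the Euclidean proposal from $X_0$, after any stepping out. The pair $(X_0,X_1)$ is exchangeable and $X_1\in\{X_0,X'\}$. Hence
\begin{equation}\label{eq:exch}
\cJ(f)\le2\,\E\big[(f(X')-f(X_0))^2\one_{B(X')\le B(X_0)}\big].
\end{equation}
Condition on $X_0$, let $\omega$ be its direction, and put $B=B(X_0)$. The law of $X'$ is invariant under orthogonal maps that fix $\omega$. Its direction can thus be written as $\omega'=\omega\cos\alpha+\vartheta\sin\alpha$, where $\alpha\in[0,\pi]$ and $\vartheta$ is uniform on the unit sphere of $\omega^\perp$. Then
\[
B(X')-B=(|\vartheta_I|^2-B)\sin^2\alpha+2\ip{\omega_I}\vartheta\sin\alpha\cos\alpha.
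\]

Suppose that $B\le1/4$. The mean of $|\vartheta_I|^2$ is $(|I|-B)/(d-1)\ge1/2$. By concentration on the sphere, $|\vartheta_I|^2\ge3/8$ except with probability $Ce^{-cd}$. When this bound holds, $B(X')\le B$ forces $\sin\alpha\le16|\ip{\omega_I}\vartheta|$. In that case,
\[
\big||\omega_1'|-|\omega_1|\big|\le\sin^2\alpha+|\vartheta_1|\sin\alpha\le256\ip{\omega_I}\vartheta^2+16|\vartheta_1\ip{\omega_I}\vartheta|.
\]
For any fixed $v$, we have $\E\ip v\vartheta^4\le3|v|^4/(d-1)^2$. The right side above therefore has second moment at most $CB/d^2$. Insert this into \eqref{eq:exch}, and use $0\le f\le1$ on the two exceptional events.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If a density depends only on $|S^{-1/2}x|$, then $X/|X|$ has the law of $S^{1/2}W/|S^{1/2}W|$, where $W\sim\mathcal N(0,I_d)$. We use this in (i) and (ii).

\textbf{Part (i).} Take $I=\{1,\dots,\lceil d/2\rceil\}$ and $L=\sqrt d$ in Lemma~\ref{lem:angle}. Here $B(X)$ has the law of $|W_I|^2/(|W_I|^2+4|W_{I^c}|^2)$, which concentrates at $1/5$. Chi-square tail bounds give $\PP(B(X)>1/4)\le Ce^{-cd}$, so $\cJ(f)=\cO(1/d)$. Moreover, $\sqrt d\,\omega_1$ converges in law to $\mathcal N(0,2/5)$. The two quantiles of $f(X)$ thus converge to the distinct numbers $\sqrt{2/5}\,F^{-1}(2/3)$ and $\sqrt{2/5}\,F^{-1}(5/6)$, which are both less than $1$. Lemma~\ref{lem:slow} gives $n_*=\Omega(d)$.

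\textbf{Part (ii).} Let $\phi$ be the convolution of $|u|$ with a fixed smooth even probability density supported in $[-1,1]$. Then $\phi$ is smooth, even, positive and convex, and $\phi(u)=|u|$ for $|u|\ge1$. With $\nu=-1/\kappa$, set
\[
S^{1/2}=\operatorname{diag}(d\,I_8,\,I_{d-8}),\qquad\bar\pi(x)\propto\phi(|S^{-1/2}x|)^{-(d+\nu)}.
\]
This target is $\kappa$-concave. The gradient and Hessian of $v\mapsto\log\phi(|v|)$ are bounded independently of $d$, and $\|S^{-1/2}\|\le1$. Hence $|\nabla U|$ and $\|\nabla^2U\|$ are $\cO(d)$ on all of $\R^d$.

On $[1,\infty)$, the density of $|S^{-1/2}X|$ is proportional to $u^{-\nu-1}$. Thus $\PP(|S^{-1/2}X|>u)\le u^{-\nu}$ for $u\ge1$. A uniform unit vector $\vartheta$ satisfies $\E|S^{1/2}\vartheta|^2\le8d+1$, so $r=\cO(\sqrt d)$.

Take $I=\{9,\dots,d\}$ and $L=1$. In the Gaussian representation, $B\le|W_I|^2/(d^2|W_{1:8}|^2)$. Since $\E|W_{1:8}|^{-6}<\infty$, we obtain $\E B(X)^3=\cO(d^{-3})$. Consequently $\E B(X)=\cO(1/d)$ and $\PP(B(X)>1/4)=\cO(d^{-3})$. Lemma~\ref{lem:angle} gives $\cJ(f)=\cO(d^{-3})$. Finally, $f(X)=|\omega_1|$ converges in law to $|W_1|/|W_{1:8}|$, which has no atoms. Its two quantiles therefore stay apart, and Lemma~\ref{lem:slow} gives $n_*=\Omega(d^3)$.

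\textbf{Part (iii).} Let $f=\log\pi$, viewed as a function of $x$, and let $\Delta$ be its proposed increment. A move with $\Delta<0$ is accepted with probability $e^\Delta$. As in \cite{CPS}, exchangeability gives, for every $h$,
\[
\cJ(f)=2\,\E[\Delta^2e^\Delta\one_{\Delta<0}]\le8e^{-2}.
\]
It remains to bound from below the distance between the two quantiles of $f(X)$.

Put $v=|x|/b$. Solving $v^2\zeta_{d+1}^2+(\zeta_{d+1}-a)^2=1$ gives
\[
v\,\zeta_{d+1}=\psi(v):=\frac{v\big(a+\sqrt{1+(1-a^2)v^2}\big)}{1+v^2}.
\]
By \eqref{eq:pi}, up to an additive constant,
\[
f(x)=-(d+1)\log\psi(v)-(\nu-1)\log\frac{|x|}{\sqrt d}-\frac{d+\nu}2\log\Big(1+\frac\nu{|x|^2}\Big)+\log j.
\]
The variable $\Theta_d=|X|/\sqrt d$ converges in law to $\Theta=(\nu/\chi^2_\nu)^{1/2}$. The second and third terms are therefore tight. So is $\log j$, after subtracting a constant. Indeed, $j\in[1-a^2,2]$ if $a<1$, while for $a=1$ the function $\log j=\log(2/(1+v^2))$ is $2$-Lipschitz in $\log v$.

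Write $v=\beta_d\Theta_d$ with $\beta_d=\sqrt d/b$. If one of the claimed bounds failed, it would fail along a subsequence on which $\beta_d\to\beta\in[0,\infty]$. Along such a subsequence, for suitable constants $c_d$, we have the following limits in law.
\begin{itemize}
\item If $0<\beta<\infty$, then $(f(X)-c_d)/d\to-\log\psi(\beta\Theta)$.
\item If $\beta=0$, then $(f(X)-c_d)/d\to-\log\Theta$, since $\psi(v)\sim(1+a)v$ as $v\to0$.
\item If $\beta=\infty$ and $a=1$, then $(f(X)-c_d)/d\to\log\Theta$, since $\psi(v)\sim2/v$ as $v\to\infty$.
\item If $\beta=\infty$, $0<a<1$ and $R\ge1$, then $(f(X)-c_d)/(b\sqrt d)\to-a/(\sqrt{1-a^2}\,\Theta)$. Here we use $\psi(v)=\sqrt{1-a^2}+a/v+\cO(v^{-2})$ and $d/\beta_d=b\sqrt d\to\infty$.
\end{itemize}
None of these limits has an atom; in the first case, this is because $\psi$ is analytic and nonconstant. The distance between the quantiles is thus $\Omega(d)$ in the first three cases and $\Omega(R\sqrt d)$ in the last. These cases cover all the stated ranges of $l_o$ and $R$, and Lemma~\ref{lem:slow} completes the proof.
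\end{proof}

\end{document}
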